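# The Exact Rank Threshold for Low-Rank Relaxations of Quadratic Optimization Problems with Nonpositive Off-Diagonal Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a quadratic optimization problem with $n$ variables, $m$ quadratic inequality constraints and a convex constraint on the squared variables. Kim and Kojima proved that its SDP (semidefinite programming) relaxation is exact if the homogenized coefficient matrices have nonpositive off-diagonal elements after a common change of signs. We determine how far this relaxation can be compressed by writing its variable as $VV^T$, where $V$ has $r$ columns. For every $r\le m+2$ and $n\ge 7m+12$, we construct a problem in their class whose compressed relaxation has a local minimizer that is not global. For $r\ge m+3$, we prove that every local minimizer is global throughout the class. For $m\geq 1$ and $r=m+2$, a second example, with $m^2/2+O(m)$ variables, keeps a nonglobal local minimizer under all small perturbations of the coefficient matrices.

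**Key words.** Nonconvex quadratic optimization problem, semidefinite programming relaxation, Burer–Monteiro factorization, spurious local minimizer, Möbius transformation

## 1 Introduction

This paper is about the size of exact relaxations of nonconvex quadratic optimization problems (QOPs). The SDP relaxation of a QOP in $n$ variables replaces each variable by a vector in $\mathbb R^{1+n}$. We ask how many of these dimensions are needed to remove the nonglobal local minimizers.

Zhang [16] proved that the SDP relaxation is exact when the objective matrix has nonpositive off-diagonal elements and the only constraint confines the squared variables to a convex set. Kim and Kojima [7] extended this to any number $m$ of additional quadratic inequalities with the same sign pattern. They also reduced the cost of the relaxation by passing to a second order cone program (SOCP). Their class has since been extended and combined with other exact classes [8, 13].

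Another way to reduce the cost, due to Burer and Monteiro [3], is to use vectors in $\mathbb R^r$ with $r$ small. In the class of [7], this leaves the optimal value unchanged for every $r\ge1$, but it can introduce nonglobal local minimizers. For a general SDP with a generic objective, all second-order critical points are optimal once $r(r+1)/2$ exceeds the total number of constraints [2, 5]. If the squared variables are prescribed, this requires $r\approx\sqrt{2(n+m)}$. Waldspurger and Waters [14] showed that this order is necessary in general. O'Carroll, Srinivas and Vijayaraghavan [12] found nongeneric objectives for which even $r=n/2$ fails. These lower bounds impose no sign condition on the data.

Under the sign condition, much smaller ranks are known to work when $m=0$. Markdahl, Thunberg and Gonçalves [10] showed, in the language of consensus on spheres, that $r=3$ suffices if the squared variables are prescribed. McRae and Boumal [11] extended this to orthogonal synchronization. The twisted states of a cycle [15] show that $r=2$ fails. A recent preprint [17] studies, among other classes, objective matrices with nonpositive off-diagonal elements when the diagonal ranges over a polyhedron. These settings lie within Zhang's subclass, or are block analogues of it. Our contribution concerns $m\ge1$, for which we know of no earlier rank bound that is independent of $n$.

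We show that each constraint added by Kim and Kojima costs exactly one dimension in the worst case.

- If $r\ge m+3$, every local minimizer is global (Theorem 3.1). No genericity assumption or constraint qualification is needed.
- If $r\le m+2$ and $n\ge7m+12$, some problem in the class has a nonglobal local minimizer (Theorem 4.1).

For $r=m+2$, the failure can persist on an open set of data (Theorem 4.3). Thus the dependence on $m$ is linear, although the SDP has an optimal solution of rank one.

Section 2 introduces the relaxations. Section 3 proves the upper bound and extends it to problems that satisfy the sign condition only after some variables are deleted. Section 4 contains the examples, and Section 5 discusses the results.

We write $\mathcal S^\ell$ for the space of $\ell\times\ell$ symmetric matrices, $A\bullet B=\sum_{i,j}A_{ij}B_{ij}$, and $A\succeq0$ if $A$ is positive semidefinite. The matrix $\operatorname{off}(A)$ is $A$ with its diagonal set to zero. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. A semicolon stacks vectors into a column.

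## 2 A QOP and its rank-$r$ relaxation

Let $M_0,\dots,M_m\in\mathcal S^{1+n}$, with rows and columns indexed by $0,\dots,n$. Let $\mathcal F\subseteq\mathbb R^n$ be closed and convex, and put $\mathcal D=\{1\}\times\mathcal F$. In homogeneous form, the QOP of [7] is
$$
\text{minimize } x^TM_0x\quad\text{subject to}\quad x^TM_px\le0\ (1\le p\le m),\quad (x_0^2,\dots,x_n^2)\in\mathcal D. \tag{1}
$$
Row $0$ of $M_p$ holds the constant and linear terms. The SDP relaxation is
$$
\text{minimize } M_0\bullet X\quad\text{subject to}\quad M_p\bullet X\le0\ (1\le p\le m),\quad \operatorname{diag}X\in\mathcal D,\quad X\succeq0. \tag{2}
$$
For a matrix $V$ with rows $v_0,\dots,v_n\in\mathbb R^r$, put
$$f_p(V)=M_p\bullet VV^T=\sum_{i,j}[M_p]_{ij}\langle v_i,v_j\rangle .$$
The *rank-$r$ relaxation* is
$$
\text{minimize } f_0(V)\quad\text{subject to}\quad f_p(V)\le0\ (1\le p\le m),\quad (|v_0|^2,\dots,|v_n|^2)\in\mathcal D. \tag{3}
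$$
A local minimizer $V$ of (3) is *spurious* if $VV^T$ is not optimal for (2).

**Definition 2.1** ([7]). A family of symmetric matrices $A_p$ of the same order is *uniformly almost OD-nonpositive* if there are signs $\sigma_i\in\{-1,1\}$ such that $\sigma_i\sigma_j[A_p]_{ij}\le0$ for all $p$ and all $i\ne j$.

For such a family, the substitution $v_i\mapsto\sigma_iv_i$ makes all off-diagonal elements nonpositive. We make this substitution in every proof. The exactness theorem of [7] then rests on the following consequence of $X_{ij}\le\sqrt{X_{ii}X_{jj}}$:
$$
x^TM_px\le M_p\bullet X\qquad\text{if } X\succeq0 \text{ and } x_i=\sqrt{X_{ii}}\ \ (0\le i\le n). \tag{4}
$$
In this class, therefore, (1), (2) and (3) have the same optimal value, and a spurious local minimizer is the same thing as a nonglobal one.

## 3 A rank that excludes spurious local minimizers

Let
$$\kappa=\dim\operatorname{span}\{\operatorname{off}(M_0),\dots,\operatorname{off}(M_m)\}\le m+1 .$$
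A change of signs does not affect $\kappa$.

**Theorem 3.1.** *Assume that $M_0,\dots,M_m$ are uniformly almost OD-nonpositive with signs $\sigma_i$. Let $r\ge\kappa+2$; in particular, any $r\ge m+3$ is allowed. Then (3) has no spurious local minimizer. For every local minimizer $V$, the vector $(1,\sigma_0\sigma_1|v_1|,\dots,\sigma_0\sigma_n|v_n|)$ is optimal for (1).*

The proof moves the directions of the rows so that the objective and all the constraints improve together. We use Möbius transformations of the sphere. Their infinitesimal generators are the classical test directions for harmonic maps into spheres [6, 9], and they also underlie [10]. The penalty step below, which turns a count of negative eigenvalues into a statement about several functions, is in the spirit of [1].

**Lemma 3.2.** *Let $s=(s_i)$ be a finite family of unit vectors in $\mathbb R^d$, and let*
$$E_p(s)=\sum_{i<j}a^p_{ij}|s_i-s_j|^2\qquad(0\le p\le m).$$
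*Assume that the arrays $a^p$ are nonnegative and span a space of dimension at most $\kappa$, and that $d\ge\kappa+2$. Then there are families $s'$ of unit vectors, arbitrarily close to $s$, such that $E_p(s')<E_p(s)$ whenever $E_p(s)>0$, and $E_p(s')=0$ whenever $E_p(s)=0$.*

*Proof:* For $|w|<1$ and a unit vector $v$, define
$$\rho_w(v)=\frac{1-|w|^2}{|v+w|^2},\qquad T_w(v)=w+\rho_w(v)(v+w).$$
Direct computation gives $T_0(v)=v$, $|T_w(v)|=1$, and
$$|T_w(v)-T_w(v')|^2=\rho_w(v)\rho_w(v')\,|v-v'|^2 .$$
We take $s'=T_ws=(T_w(s_i))$. Every $E_p$ that vanishes at $s$ then vanishes at $s'$.

Let $P=\{p:E_p(s)>0\}$. We may assume $P\neq\emptyset$, so that $\kappa\ge1$. For $p\in P$, put
$$\varphi_p(w)=\frac{E_p(T_ws)}{E_p(s)}=\sum_{i<j}\mu^p_{ij}\rho_w(s_i)\rho_w(s_j),\qquad \mu^p_{ij}=\frac{a^p_{ij}|s_i-s_j|^2}{E_p(s)} .$$
The weights $\mu^p_{ij}$ sum to one and are supported on pairs with $s_i\ne s_j$. Writing $t_i=\langle w,s_i\rangle$, we have
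$$
\rho_w(s_i)\rho_w(s_j)=1-2(t_i+t_j)+4\left(t_i^2+t_it_j+t_j^2-|w|^2\right)+O(|w|^3).
$$
The quadratic form $w\mapsto t_i^2+t_it_j+t_j^2$ is positive semidefinite and has trace $2+\langle s_i,s_j\rangle$. Hence
$$
\nabla^2\varphi_p(0)=8(G_p-I),\qquad G_p\succeq0,\qquad \operatorname{tr}G_p<3. \tag{5}
$$
The third largest eigenvalue of any convex combination of the $G_p$ is at most $\max_p\operatorname{tr}G_p/3<1$. By continuity, there are $c>0$ and $0<\delta_0<1$ with the following property. For $|w|\le\delta_0$, every convex combination of the matrices $\nabla^2\varphi_p(w)$ is at most $-cI$ on some subspace of dimension $d-2\ge\kappa$.

Suppose that, for some $0<\delta\le\delta_0$, we had $\max_{p\in P}\varphi_p\ge1$ on the ball $|w|\le\delta$. Consider
$$\Phi(w)=\epsilon\log\sum_{p\in P}e^{\varphi_p(w)/\epsilon}+\frac c4|w|^2 .$$
Then $\Phi(0)=1+\epsilon\log|P|$, while $\Phi\ge1+c\delta^2/4$ on the boundary of the ball. For small $\epsilon>0$, the minimum over the ball is therefore attained at an interior point. At that point,
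$$
0\preceq\nabla^2\Phi=\sum_p\lambda_p\nabla^2\varphi_p+\frac1{2\epsilon}\sum_{p,q}\lambda_p\lambda_q\,\nabla(\varphi_p-\varphi_q)\nabla(\varphi_p-\varphi_q)^T+\frac c2I,
$$
where the $\lambda_p$ are proportional to $e^{\varphi_p/\epsilon}$ and sum to one.

The functions $\varphi_p$ span a space of dimension at most $\kappa$, and they all equal $1$ at the origin. Their differences thus span a space of dimension at most $\kappa-1$, so the middle matrix has rank at most $\kappa-1$. Its kernel contains a unit vector from the subspace on which the first matrix is at most $-cI$. On this vector, the form $\nabla^2\Phi$ is at most $-c/2$, a contradiction. Hence there are arbitrarily small $w$ with $\varphi_p(w)<1$ for all $p\in P$. ∎

*Proof of Theorem 3.1:* For any $V$, put $x_i=|v_i|$ and $N=\{i:x_i=0\}$, and let $s_i=v_i/x_i$ for $i\notin N$. Then
$$
f_p(V)=x^TM_px+E_p(V),\qquad E_p(V)=\sum_{i<j,\ i,j\notin N}(-[M_p]_{ij})\,x_ix_j\,|s_i-s_j|^2 . \tag{6}
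$$
Let $V$ be a local minimizer, and let $A=\{p:E_p(V)=0\}$.

*Step 1: changing the directions.* Apply Lemma 3.2 to the $s_i$, keeping $x$ fixed. The resulting points are feasible and arbitrarily close to $V$. Local minimality forces $0\in A$. Those points that are sufficiently close to $V$ are then local minimizers with the same objective value. Replacing $V$ by one of them, we may assume that
$$
0\in A,\qquad E_p(V)=0\ \ (p\in A),\qquad f_p(V)<0\ \ (p\notin A). \tag{7}
$$

*Step 2: changing the lengths.* Suppose that $X^*$ is feasible for (2) and $M_0\bullet X^*<f_0(V)$. For $0\le t\le1$, put
$$X(t)=(1-t)xx^T+tX^*,\qquad x_i(t)=\sqrt{X_{ii}(t)} .$$
Then $\operatorname{diag}X(t)\in\mathcal D$. For $j\notin N$ we have $x_j(t)=x_j+O(t)$. For $i\in N$ we have $x_i(t)=\xi_i\sqrt t$, where $\xi_i=\sqrt{X^*_{ii}}$.

The zero rows need a direction. To choose it, put
$$\beta^p_j=-\sum_{i\in N}[M_p]_{ij}\,\xi_ix_j\ge0\quad(j\notin N),\qquad b_p=\sum_{j\notin N}\beta_j^ps_j .$$
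The vector $b_p$ depends linearly on $\operatorname{off}(M_p)$. The orthogonal complement of $b_0,\dots,b_m$ therefore has dimension at least $r-\kappa\geq 2$. Choose a unit vector $z$ in it that differs from every $\pm s_j$, and let
$$s_j^\epsilon=\frac{s_j+\epsilon z}{|s_j+\epsilon z|}.$$
If $\beta^p\ne0$ and $\epsilon>0$ is small, then
$$
\theta_p:=\sum_{j\notin N}\beta^p_j\langle z,s_j^\epsilon\rangle=\epsilon\sum_{j\notin N}\beta_j^p\left(1-\langle z,s_j\rangle^2\right)+O(\epsilon^2)>0 .
$$
Let $V^\epsilon(t)$ have rows $x_j(t)s_j^\epsilon$ for $j\notin N$ and $x_i(t)z$ for $i\in N$. Fix a small $\epsilon>0$ and let $t\downarrow0$. Directions that were equal remain equal, so $f_p(V^\epsilon(0))=f_p(V)$ for $p\in A$. There are three cases.

(a) If $p\notin A$, then $f_p(V^\epsilon(t))<0$ by (7) and continuity.

(b) If $p\in A$ and $\beta^p\ne0$, then $f_p(V^\epsilon(t))=f_p(V)-2\theta_p\sqrt t+O(t)<f_p(V)$.

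(c) If $p\in A$ and $\beta^p=0$, then any two nonzero rows $i,j$ of $V^\epsilon(t)$ with $[M_p]_{ij}\neq0$ have the same direction. By (6) and (4),
$$f_p(V^\epsilon(t))=x(t)^TM_px(t)\le M_p\bullet X(t)=(1-t)f_p(V)+t\,M_p\bullet X^* .$$

Thus $V^\epsilon(t)$ is feasible and has a smaller objective value than $V$. It can be taken arbitrarily close to $V$, a contradiction. So $VV^T$ is optimal for (2), and the last assertion follows from (4). ∎

The same rank works for the points that second-order methods seek. Call a feasible $V$ a *second-order point* if there are multipliers $\lambda_p\ge0$ with $\lambda_pf_p(V)=0$ $(1\le p\le m)$, and a vector $d$ in the outer normal cone of $\mathcal D$ at $\operatorname{diag}VV^T$, such that
$$S=M_0+\sum_{p=1}^m\lambda_pM_p+\operatorname{Diag}(d)$$
has the following two properties:

- $SV=0$;
- $S\bullet UU^T\ge0$ for every $U$ in $\mathcal T=\{U:\langle u_i,v_i\rangle=0\text{ for all }i\}$ with $M_p\bullet UV^T=0$ $(1\le p\le m)$.

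**Proposition 3.3.** *Under the assumptions of Theorem 3.1, every second-order point has $S\succeq0$ and is globally optimal.*

*Proof:* Suppose that $S\not\succeq0$. On $\mathcal T$, the functional $U\mapsto M_p\bullet UV^T$ depends only on $\operatorname{off}(M_p)$, and does so linearly. These functionals therefore have rank at most $\kappa$.

If $S$ is diagonal, choose $i$ with $S_{ii}<0$. Then $v_i=0$, and $S\bullet UU^T$ is negative definite on the $r$-dimensional space of matrices supported on row $i$. Since $r>\kappa$, this contradicts the second property.

Now let $\operatorname{off}(S)\ne0$. This matrix gives the zero functional on $\mathcal T$, so the rank above is at most $\kappa-1$. It suffices to find a subspace of $\mathcal T$ of dimension at least $r-2$ on which $S\bullet UU^T$ is negative definite. We use $x$, $N$ and $s_i$ as in (6).

Assume first that $S_{ij}<0$ and $s_i\ne s_j$ for some $i,j\notin N$. Let $V(w)$ have rows $x_iT_w(s_i)$, with zero rows on $N$. Then $V(w)=V+U(w)+O(|w|^2)$, where $U(w)\in\mathcal T$ is linear in $w$. Since $SV=0$,
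$$S\bullet V(w)V(w)^T=S\bullet U(w)U(w)^T+O(|w|^3).$$
By (5) and (6), applied to $S$, this quadratic term is a positive multiple of $w^T(G-I)w$, with $G\succeq0$ and $\operatorname{tr}G<3$. It is negative definite on a subspace of dimension $r-2$.

Assume next that there is no such pair. Then $SV=0$ gives $(Sx)_j=0$ for $j\notin N$. Put $\beta_j=-\sum_{i\in N}S_{ij}x_j\geq 0$ for $j\notin N$. If $\beta\ne0$, take $u_j=x_j(w-\langle w,s_j\rangle s_j)$ for $j\notin N$ and $u_i=tw$ for $i\in N$. Then
$$S\bullet UU^T=-2t\sum_{j\notin N}\beta_j\left(|w|^2-\langle w,s_j\rangle^2\right)+O(t^2)|w|^2 .$$
For small $t>0$, this is negative definite on a subspace of dimension $r-1$.

If $\beta=0$, then $S$ is block diagonal with respect to $N$ and its complement. The block outside $N$ has nonpositive off-diagonal elements and a positive null vector, so it is positive semidefinite. Hence $\xi^TS\xi<0$ for some $\xi$ supported on $N$. The matrices $\xi w^T$ form the required subspace.

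We conclude that $S\succeq0$. Every $X$ feasible for (2) then satisfies
$$M_0\bullet X\ge S\bullet X-d^T\operatorname{diag}VV^T\ge-d^T\operatorname{diag}VV^T=f_0(V). \qquad ∎$$

Kim and Kojima [7, Section 5] suggest fixing a few variables of a general QOP in order to reach their class. In the present setting, each exceptional variable costs one more dimension.

**Theorem 3.4.** *Partition $\{0,\dots,n\}$ into $K$ and $J$, and let $k=|K|$. Assume that the principal submatrices $[M_p]_{JJ}$ $(0\le p\le m)$ are uniformly almost OD-nonpositive. Let $\kappa_J$ be the dimension of the span of their off-diagonal parts, and let $r\ge k+\kappa_J+2$. If $V$ is a local minimizer of (3) whose rows indexed by $K$ are linearly independent, then $VV^T$ is optimal for (2).*

*Proof:* After multiplying $V$ on the right by an orthogonal matrix, we may write $V=(Y\ \ Z)$. Here $Y$ has $k$ columns, the rows of $Y$ in $K$ form $([VV^T]_{KK})^{1/2}$, and the rows of $Z$ in $K$ vanish. The matrix $Z$ has at least $\kappa_J+2$ columns.

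Let $x$ be the vector of row norms of $Z$, let $N=\{i\in J:x_i=0\}$, and let $s_j$ $(j\in J\setminus N)$ be the directions of the nonzero rows of $Z$. With $X^0=YY^T+xx^T$, identity (6) becomes
$$f_p(V)=M_p\bullet X^0+E_p(Z),$$
where $E_p(Z)$ involves only indices in $J$. Step 1 applies to $Z$ with $Y$ fixed.

For Step 2, put $X(t)=(1-t)X^0+tX^*$. For small $t\ge0$, define
$$Y(t)=X(t)_{\cdot K}\,(X(t)_{KK})^{-1/2},\qquad R(t)=X(t)-Y(t)Y(t)^T,\qquad x_i(t)=\sqrt{R_{ii}(t)} .$$
The matrices $Y(t)$ and $R(t)$ are analytic near $0$, with $Y(0)=Y$ and $R(0)=xx^T$. The Schur complement $R(t)$ is positive semidefinite and vanishes on the rows in $K$. Each $R_{ii}(t)$ is concave, since it is the minimum of $(e_i-y)^TX(t)(e_i-y)$ over vectors $y$ supported on $K$, where $e_i$ is the $i$th coordinate vector. For $i\in N$, it follows that either $x_i(t)\equiv0$, and we set $\xi_i=0$, or $x_i(t)=\xi_i\sqrt t+O(t^{3/2})$ with $\xi_i>0$.

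Construct $Z^\epsilon(t)$ from these lengths as in Step 2, with all sums restricted to $J$ and with zero rows on $K$. Put $V^\epsilon(t)=(Y(t)\ \ Z^\epsilon(t))$. Its squared row norms form $\operatorname{diag}X(t)\in\mathcal D$. Cases (a) and (b) are unchanged, because $Y(t)=Y+O(t)$. In case (c), inequality (4) for $R(t)_{JJ}$ gives
$$f_p(V^\epsilon(t))=M_p\bullet Y(t)Y(t)^T+x(t)^TM_px(t)\le M_p\bullet X(t).$$
The same contradiction follows. ∎

For $K=\{0\}$, the independence assumption is automatic. The linear terms may then have arbitrary signs, and linear or separable quadratic constraints do not contribute to $\kappa_J$. For example, suppose that all constraints are of these two kinds and that the Hessian of the objective has nonpositive off-diagonal elements. Then $r=4$ suffices for every $m$ and $n$. In this generality, (2) need not be exact for (1); see [4].

## 4 Examples showing that the rank cannot be lowered

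Throughout Sections 4.1 and 4.2 we take $\mathcal F=\{(1,\dots,1)\}$, so all rows of $V$ are unit vectors.

**Theorem 4.1.** *Let $m\ge0$, $n\ge7m+12$ and $1\le r\le m+2$. There are $M_0,\dots,M_m\in\mathcal S^{1+n}$ with nonpositive off-diagonal elements for which (3) has a spurious local minimizer.*

The main case is $r=m+2$. A regular hexagon on a great circle of the unit sphere in $\mathbb R^{m+2}$ can be shortened by lifting it in any direction orthogonal to its plane. These directions form a space of dimension $m$. We tie the hexagon to the $m+1$ vertices of a regular simplex in that space, using one function $f_p$ for each vertex. Every lift moves the hexagon away from at least one vertex.

### 4.1 A hexagon tied to a simplex

Let $m\ge1$ and $r=m+2$. We describe the data through the functions $f_p$, giving the rows of $V$ descriptive names.

A *link* between two rows $v,v'$ is a new row $\ell$, together with the term
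$$L(v,v')=-\tfrac5{12}\langle\ell,3v+4v'\rangle .$$
By the Cauchy–Schwarz inequality,
$$
L(v,v')\ge\psi(\langle v,v'\rangle),\qquad \psi(t)=-\tfrac5{12}\sqrt{25+24t}. \tag{8}
$$
Equality holds exactly when $\ell=(3v+4v')/|3v+4v'|$, and we then call the link *tight*. The function $\psi$ is smooth on $[-1,1]$, with $\psi'<0$ and $\psi''>0$. Moreover,
$$\psi(t)=\psi(0)-t+\tfrac6{25}t^2+O(t^3).$$
Put $a=-\psi'(-1/m)>0$ and $b=\frac12\min_{[-1,1]}\psi''>0$. Fix $\eta\ge0$ with
$$
10(m+1)a\eta\le1,\qquad 25(m+1)m^3a^2\eta<b. \tag{9}
$$

The rows of $V$ are the following:

- $h_1,\dots,h_6$, indexed modulo $6$, with $h_1$ serving as $v_0$;
- $u_0,\dots,u_m$;
- one link between $h_i$ and $u_p$ for every $i$ and $p$;
- if $\eta>0$, one link between $u_p$ and $u_q$ for every $p<q$, with term $L_{pq}=L_{qp}=L(u_p,u_q)$.

Thus $n=7m+12$ if $\eta=0$, and $n=(m^2+15m+24)/2$ if $\eta>0$. Define
$$
g_p(V)=-8\sum_{i=1}^6\langle h_i,h_{i+1}\rangle+\sum_{i=1}^6L(h_i,u_p)+\eta\sum_{q\ne p}L_{pq}\qquad(0\le p\le m),
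$$
omitting the last sum if $\eta=0$.

Let $c(\theta)=(\cos\theta;\sin\theta)$, $c_i=c(i\pi/3)$ and $c_i^\perp=c'(i\pi/3)$. Then
$$\sum_i c_i=0,\qquad \sum_i c_ic_i^T=\sum_i c_i^\perp (c_i^\perp)^T=3I.$$
Let $\bar w_0,\dots,\bar w_m\in\mathbb R^m$ be unit vectors with $\langle\bar w_p,\bar w_q\rangle=-1/m$ for $p\neq q$. The reference point $\bar V$ has
$$h_i=(c_i;0),\qquad u_p=(0;\bar w_p),\qquad\text{all links tight}.$$
Finally, define $M_p$ by
$$
f_p(V)=g_p(V)-g_p(\bar V)\,|v_0|^2\qquad(0\le p\le m). \tag{10}
$$
Each $g_p$ is a sum of negative multiples of inner products of distinct rows. Hence all off-diagonal elements of $M_p$ are nonpositive. At $\bar V$, every $f_p$ vanishes. At a point whose rows are all equal, every $f_p$ is negative. So $\bar V$ is feasible but not optimal.

**Lemma 4.2.** *Let $V$ have unit rows and be sufficiently close to $\bar V$. If $f_p(V)\le0$ for all $0\le p\le m$, then $f_p(V)=0$ for all $p$. If in addition $\eta>0$, then $VV^T=\bar V\bar V^T$.*

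*Proof:* All asymptotic notation refers to $V\to\bar V$, with $m$ and $\eta$ fixed.

*Coordinates.* Write
$$h_i=\left(\sqrt{1-|z_i|^2}\;c(i\pi/3+\theta_i);\ z_i\right),\qquad u_p=(\alpha_p;w_p),$$
with $z_i,w_p\in\mathbb R^m$ and $\alpha_p\in\mathbb R^2$. The $r\times2$ matrix $\sum_ih_ic_i^T$ is close to $(3I;0)$. An orthogonal transformation close to the identity maps its range onto $\mathbb R^2\times\{0\}$. Applying this transformation to all rows, followed by a small rotation of $\mathbb R^2$, we may assume that
$$
\sum_iz_ic_i^T=0,\qquad\sum_i\theta_i=0. \tag{11}
$$
Put $z=\frac16\sum_iz_i$, $y_i=z_i-z$, $\alpha=\sum_p\alpha_p$ and $w=\sum_pw_p$. Note that $w\to0$. For $p\neq q$, put $\delta_{pq}=\langle u_p,u_q\rangle+1/m$. Define
$$\varepsilon^2=|\theta|^2+|y|^2+|z|^2+\sum_p|\alpha_p|^2,\qquad\delta^2=\sum_p\sum_{q\ne p}\delta_{pq}^2,$$
where $|\theta|^2=\sum_i\theta_i^2$ and $|y|^2=\sum_i|y_i|^2$.

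The simplex with vertices $\bar w_p$ is centered at the origin and has inradius $1/m$. Hence, near $\bar V$,
$$
\max_p\langle\xi,w_p\rangle\ge\frac{|\xi|}{2m}\qquad\text{for all }\xi\in\mathbb R^m. \tag{12}
$$

*The hexagon.* Taylor expansion gives
$$3-\sum_i\langle h_i,h_{i+1}\rangle=\frac14\sum_i(\theta_{i+1}-\theta_i)^2+\sum_i\left(\tfrac12|z_i|^2-\langle z_i,z_{i+1}\rangle\right)+O(\varepsilon^3).$$
The smallest nonzero Laplacian eigenvalue of the $6$-cycle is $1$. By (11), the first sum on the right is therefore at least $|\theta|^2$. The second sum is a circulant form with eigenvalue $\frac12-\cos(j\pi/3)$ at frequency $j$. This equals $-\frac12$ for $j=0$ and is at least $1$ for $j=2,3,4$. The frequencies $\pm1$ are absent by (11). Therefore
$$
3-\sum_i\langle h_i,h_{i+1}\rangle\ge\tfrac14|\theta|^2+|y|^2-3|z|^2-O(\varepsilon^3). \tag{13}
$$

*The links to the hexagon.* We have
$$t_{ip}:=\langle h_i,u_p\rangle=\langle c_i,\alpha_p\rangle+\theta_i\langle c_i^\perp,\alpha_p\rangle+\langle z_i,w_p\rangle+O(\varepsilon^3).$$
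The Cauchy–Schwarz inequality and (11) give
$$\sum_it_{ip}\le6\langle z,w_p\rangle+\sqrt3\,|\theta||\alpha_p|+O(\varepsilon^3),\qquad\sum_it_{ip}^2\ge3|\alpha_p|^2-O(\varepsilon^3).$$
Since $\sqrt3|\theta||\alpha_p|\le\frac32|\theta|^2+\frac12|\alpha_p|^2$, the expansion of $\psi$ yields
$$
\sum_i\left(\psi(t_{ip})-\psi(0)\right)\ge-6\langle z,w_p\rangle-\tfrac32|\theta|^2+\tfrac{11}{50}|\alpha_p|^2-O(\varepsilon^3). \tag{14}
$$

*The links within the simplex.* Because $|u_p|=1$,
$$
\sum_{q\ne p}\delta_{pq}=\Big\langle u_p,\sum_qu_q\Big\rangle=\langle\alpha_p,\alpha\rangle+\langle w_p,w\rangle . \tag{15}
$$
By the definitions of $a$ and $b$,
$$
\sum_{q\ne p}\left(\psi(\langle u_p,u_q\rangle)-\psi(-1/m)\right)\ge-a\langle\alpha_p,\alpha\rangle-a\langle w_p,w\rangle+b\sum_{q\ne p}\delta_{pq}^2. \tag{16}
$$

*Combining the estimates.* Put $\zeta=6z+\eta aw$. Add $8$ times (13), (14), and $\eta$ times (16). By (8), we obtain for every $p$
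$$
\begin{aligned}
0\ge f_p(V)\ge{}&-\langle\zeta,w_p\rangle+\tfrac15\left(|\theta|^2+|y|^2+|\alpha_p|^2\right)-24|z|^2\\
&-\eta a\langle\alpha_p,\alpha\rangle+\eta b\sum_{q\ne p}\delta_{pq}^2-O(\varepsilon^3).
\end{aligned} \tag{17}
$$
In particular, $\langle-\zeta,w_p\rangle\le O(\varepsilon^2)$ for all $p$. By (12), $|\zeta|=O(\varepsilon^2)$. Similarly, (12) and (15) give $|w|\le2m^{3/2}\delta+O(\varepsilon^2)$. Since $6z=\zeta-\eta aw$, it follows that
$$
|z|^2\le\eta^2a^2m^3\delta^2+O(\varepsilon^4). \tag{18}
$$

Now sum (17) over $p$. The first terms add up to $-\langle\zeta,w\rangle=o(\varepsilon^2)$. The second terms add up to at least $\frac15(\varepsilon^2-|z|^2)$. By (9), $\eta a|\alpha|^2\le\eta a(m+1)\varepsilon^2\le\varepsilon^2/10$. Together with (18), this gives
$$
\begin{aligned}
0&\ge\tfrac1{10}\varepsilon^2-25(m+1)|z|^2+\eta b\delta^2-o(\varepsilon^2)\\
&\ge\left(\tfrac1{10}-o(1)\right)\varepsilon^2+\eta\left(b-25(m+1)m^3a^2\eta\right)\delta^2 .
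\end{aligned}
$$
By (9), $\varepsilon=0$ and $\eta\delta=0$ when $V$ is close enough to $\bar V$.

Each $f_p(V)$ is now a sum of positive multiples of the slacks in (8). Since $f_p(V)\le0$, all links are tight and all $f_p(V)$ vanish. If $\eta>0$, then $\delta=0$, so the rows $h_i$ and $u_p$ have the same Gram matrix as at $\bar V$. Tight links are determined by their endpoints, and hence $VV^T=\bar V\bar V^T$. ∎

*Proof of Theorem 4.1:* For $m\ge1$, $r=m+2$ and $n=7m+12$, take (10) with $\eta=0$. By Lemma 4.2, no feasible point near $\bar V$ has a negative objective value. Thus $\bar V$ is a spurious local minimizer.

Adding unused rows or zero constraint matrices preserves spurious local minimizers. For $3\le r\le m+2$ and any $n\ge7m+12$, we may therefore use the example with $r-2$ constraints.

For $r=2$, use the hexagon alone, with objective $-\sum_i\langle h_i,h_{i+1}\rangle$. The regular hexagon is a local minimizer by (13) with all $z_i=0$; this is a twisted state as in [15]. For $r=1$, the feasible set is finite, and any point with $v_0=-v_1$ is a spurious local minimizer of $-v_0v_1$. ∎

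### 4.2 Examples that persist under perturbation

When $\eta=0$, the simplex can be deformed without changing any $f_p$. The links within the simplex remove this freedom.

**Theorem 4.3.** *Let $m\ge1$, $r=m+2$ and $n=(m^2+15m+24)/2$. There is a nonempty open set of tuples $(M_0,\dots,M_m)\in(\mathcal S^{1+n})^{m+1}$, all with strictly negative off-diagonal elements, for which (3) has a spurious local minimizer.*

*Proof:* Take (10) with $\eta>0$. Let $\mathcal O=\{V:VV^T=\bar V\bar V^T\}$, which is the orbit of $\bar V$ under the orthogonal group. Let $\mathcal N$ be the compact set of matrices with unit rows at distance at most $\rho$ from $\mathcal O$. Let $V^*$ have all rows equal to one unit vector, so that $f_p(V^*)<0$ for all $p$.

Choose $\rho>0$ so small that Lemma 4.2 applies throughout $\mathcal N$, up to an orthogonal transformation, and that $\min_{\mathcal N}f_0>f_0(V^*)$. By that lemma and compactness, there is $\gamma>0$ such that $\max_{0\le p\le m}f_p\ge\gamma$ at all points of $\mathcal N$ at distance exactly $\rho$ from $\mathcal O$.

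Starting from $\bar V$, replace $h_i$ by $(\sqrt{1-t^2}\,c_i;\,-t\bar w_0)$ and keep all links tight. Then $f_0=O(t)$, and $f_p=-6t/m+O(t^2)$ for $p\ge1$. For small $t>0$, we obtain a point $V^\circ\in\mathcal N$ with $f_0(V^\circ)<\gamma/2$ and $f_p(V^\circ)<0$ $(1\le p\le m)$.

The following properties therefore survive every sufficiently small perturbation of the matrices $M_p$:

- The points $V^\circ$ and $V^*$ are feasible.
- Every point of $\mathcal N$ at distance $\rho$ from $\mathcal O$ is infeasible or has a larger objective value than $V^\circ$.
- Every point of $\mathcal N$ has a larger objective value than $V^*$.

By the first two properties, a minimizer over the feasible part of $\mathcal N$ exists and is a local minimizer of (3). By the third, it is spurious. The perturbed tuples with strictly negative off-diagonal elements form a nonempty open set. ∎

The number of variables in Theorem 4.3 is optimal up to $O(m)$. Cifuentes [5, Theorem 1] proved the following: if $r(r+1)/2$ exceeds the number of constraints of an SDP, then for almost every objective matrix all second-order critical points of the factorized problem are globally optimal. Here there are $n+m+1$ constraints. By Sard's theorem, for almost all constant terms $[M_p]_{00}$ the active constraint gradients are linearly independent at every feasible point, so every local minimizer is second-order critical. An open set as in Theorem 4.3 thus requires $(m+2)(m+3)/2\le n+m+1$, that is, $n\ge(m^2+3m+4)/2$.

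### 4.3 Examples with exceptional variables

**Corollary 4.4.** *For every $k\ge0$ and every value $\kappa_J\ge1$, the bound $r\ge k+\kappa_J+2$ in Theorem 3.4 cannot be lowered.*

*Proof:* On the index set $J$, take an example from Theorem 4.1 with $\kappa_J-1$ constraints and a spurious local minimizer $\bar V$ with $\kappa_J+1$ columns. By Theorem 3.1, its off-diagonal parts span a space of dimension exactly $\kappa_J$.

Add $k$ rows indexed by $K$. For $i\in K$, impose $|v_i|^2\le1$ through $\mathcal F$, and impose $\pm\langle v_i,v_j\rangle\le0$ for all $j\ne i$. The new constraint matrices vanish on $J\times J$.

For $r=k+\kappa_J+1$, the block diagonal matrix with blocks $\bar V$ and $I_k$ is feasible and not optimal. Its rows in $K$ are linearly independent. At every nearby feasible point, an orthogonal transformation close to the identity moves the rows in $J$ into the first $\kappa_J+1$ coordinates. Local minimality therefore follows from that of $\bar V$. ∎

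## 5 Concluding discussions

**(A)** For the class of Kim and Kojima with $m$ constraints and $n\ge7m+12$, the least rank that excludes spurious local minimizers in every instance is exactly $m+3$. The passage from Zhang's problems to this class preserves exactness of the SDP and SOCP relaxations, but it does not preserve any fixed sufficient rank. We have not determined the threshold for all smaller $n$.

**(B)** The rank-$(m+3)$ relaxation has $(n+1)(m+3)$ variables, however dense the data are. The SOCP relaxation of [7] has one cone for each pair of indices that occurs in some $M_p$. The former is thus much smaller for dense problems with few constraints. The comparison is reversed in our example with $\eta=0$. Its SOCP has only $12m+18$ cones, while the rank-$(m+2)$ relaxation has more than $7m^2$ variables and still has a spurious local minimizer. Our results concern local minimizers and second-order points, and give no bound on the time needed to find one.

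**(C)** Theorem 3.4 gives a second use for the small sets of exceptional variables sought in [7] for branch-and-bound methods. Such a set also bounds the rank needed to solve the SDP relaxation by a local method, without any branching, provided that the corresponding rows are linearly independent at the local minimizer. It would be useful to know how to choose $K$ so that $|K|+\kappa_J$ is small.

## References

[1] A. V. Arutyunov (2000) *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht.

[2] N. Boumal, V. Voroninski, A. S. Bandeira (2020) Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs, *Communications on Pure and Applied Mathematics* **73**, 581–608.

[3] S. Burer, R. D. C. Monteiro (2003) A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization, *Mathematical Programming* **95**, 329–357.

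[4] S. Burer, K. Natarajan, R. Willemsen (2026) On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems, arXiv:2504.03996.

[5] D. Cifuentes (2021) On the Burer–Monteiro method for general semidefinite programs, *Optimization Letters* **15**, 2299–2309; arXiv:1904.07147.

[6] A. El Soufi (1993) Applications harmoniques, immersions minimales et transformations conformes de la sphère, *Compositio Mathematica* **85**, 281–298.

[7] S. Kim, M. Kojima (2003) Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations, *Computational Optimization and Applications* **26**, 143–154.

[8] M. Kojima, S. Kim, N. Arima (2026) Separable QCQPs and their exact SDP relaxations, arXiv:2604.02968.

[9] P.-F. Leung (1982) On the stability of harmonic maps, in *Harmonic Maps*, Lecture Notes in Mathematics **949**, Springer, 122–129.

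[10] J. Markdahl, J. Thunberg, J. Gonçalves (2018) Almost global consensus on the $n$-sphere, *IEEE Transactions on Automatic Control* **63**, 1664–1675.

[11] A. D. McRae, N. Boumal (2024) Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs, *SIAM Journal on Optimization* **34**, 1427–1454.

[12] L. O'Carroll, V. Srinivas, A. Vijayaraghavan (2022) The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound, *Advances in Neural Information Processing Systems* **35**; arXiv:2211.12389.

[13] S. Sojoudi, J. Lavaei (2014) Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure, *SIAM Journal on Optimization* **24**, 1746–1778.

[14] I. Waldspurger, A. Waters (2020) Rank optimality for the Burer–Monteiro factorization, *SIAM Journal on Optimization* **30**, 2577–2602.

[15] D. A. Wiley, S. H. Strogatz, M. Girvan (2006) The size of the sync basin, *Chaos* **16**, 015103.

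[16] S. Zhang (2000) Quadratic maximization and semidefinite relaxation, *Mathematical Programming* **87**, 453–465.

[17] The Grothendieck landscape for a class of SDPs (2027), preprint, arXiv:2612.40367.
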